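\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}
\title{Stable minimisation of a quadratic under quadratic constraints: a randomised approach and its price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimiser of a quadratic under a quadratic constraint can jump when the data change by an arbitrarily small amount. No deterministic choice of near-minimiser avoids this. We show that randomisation does, and find the exact order of its price. Consider problems in $n$ variables with a convex or non-convex objective, one equality or inequality constraint, and a fixed bound on their conditioning. We construct an explicit random point, exactly feasible and within $\eps$ of optimal, whose mean displacement is at most $K$ times the change in the data in the Schatten $p$-norm, $2\le p\le\infty$. For $\eps\le1/10$, the least possible $K$ has order $\min\{p,\log n\}/\eps$, and the construction attains this order. Thus the price is logarithmic in $n$ for the spectral norm and free of $n$ for the Frobenius norm. No eigenvalue gap or uniqueness of solution is assumed. The same order in $n$ and $p$ is proved for any fixed number $m$ of normalised quadratic constraints on the unit ball, each met to within $\eps$. There the upper bound is polynomial in $m$ and $1/\eps$.
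\end{abstract}

\section{Introduction}

\subsection{Background}

Albers, Critchley and Gower \cite{ACG} solve, case by case, the problem of minimising a convex quadratic under one quadratic constraint. Their analysis exposes what they call \emph{intrinsic instability}. For example, the points of a nearly circular ellipse closest to its centre turn through a right angle under a change too small to detect. They ask whether their analysis extends to non-convex objectives, and how it might be combined with computational methods. To cope with instability, they suggest keeping several forms of solution in play.

We ask how much stability such a strategy can deliver. Suppose that several near-optimal points are kept, with weights, and that one of them is drawn at random. How slowly can the result be made to vary with the data? For one constraint and bounded conditioning, we answer this up to constant factors, whether or not the objective is convex. For any fixed number of constraints and fixed tolerance, we determine the dependence on dimension.

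Within optimisation, stability has mainly been studied for the exact solutions of trust region problems, through continuity criteria \cite{LTY} and local H\"older estimates \cite{JiangLi,WangHu}. Such results describe the solution set. They do not provide a choice of point that is stable across its jumps. The algorithms of \cite{MoreSorensen,More,WangKK} find near-optimal points in the degenerate cases. We use their device of restoring feasibility by a step along an approximate extreme eigenvector. With a fixed number of constraints, polynomial-time methods are given in \cite{Barvinok93,Bienstock}. The stability of the output is not their concern.

Our notion of stability is that of Kumabe and Yoshida \cite{KY}, introduced for graph algorithms. The closest quantitative precedent is the work of Epasto et al.\ \cite{Epasto} on choosing a nearly largest entry of a vector. There, the order $\min\{p,\log n\}/\eps$ already appears. That problem corresponds to diagonal matrices and a fixed feasible set. Here, the matrices need not commute, and the feasible set moves and may change its topology. Gibbs sampling \cite{MT,KapTal} stabilises general optimisation problems, but on a sphere it requires an inverse temperature of order $n/\eps$. Matrix powers and exponentials applied to random vectors are used for online eigenvector problems in \cite{AZL,CDST}, and our spectral filter is related to these. Other borrowed tools are credited where they occur.

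\subsection{Notation and conventions}

A prime denotes transposition, and a tilde marks a quantity belonging to a second instance of a problem. Euclidean and spectral norms are written $\|\cdot\|$. The Schatten norm $\|E\|_p$ is the $p$-norm of the vector of singular values of $E$, so that $p=2$ gives the Frobenius norm and $p=\infty$ the spectral norm. Throughout, $n\ge2$, $2\le p\le\infty$ and
\[
\ell:=\min\{p,\,2+\log n\}.
\]
For matrices of order at most $n+1$, we have $\|E\|_\ell\le \mathrm{e}\,\|E\|_p$. The letter $C$ denotes a positive absolute constant, which may change between occurrences.

We write $W\succeq\wt W$ when $W-\wt W$ has no negative eigenvalue. If $W,\wt W\succeq a^2I$ with $a>0$, then
\begin{equation}\label{sqrt}
\|W^{1/2}-\wt W^{1/2}\|_p\le\|W-\wt W\|_p/(2a),
\end{equation}
since the difference on the left is $\int_0^\infty \exp(-tW^{1/2})(W-\wt W)\exp(-t\wt W^{1/2})\,dt$.

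The \emph{matrix of} a quadratic function $Q$ on $R^n$ is the symmetric $G$ of order $n+1$ with $Q(x)=(x',1)G(x',1)'$.

\subsection{The general problem}

\begin{definition}
Let the quadratic functions $L$ and $Q$ have matrices $F$ and $G$, with leading $n\times n$ blocks $A$ and $B$. For $\omega=(F,G)$, the problem $\mathbb P_\omega$ is to minimise $L(x)$ subject to $Q(x)=0$. Its infimal value is $\underline L_\omega$. We put
\[
d_p(\omega,\wt\omega):=\max\{\|F-\wt F\|_p,\|G-\wt G\|_p\}.
\]
For $\kappa\ge4$, $\Omega_n(\kappa)$ is the set of $\omega$ such that:
\begin{enumerate}
\item[(i)] $\|F\|\le\kappa$ and $\|G\|\le\kappa$;
\item[(ii)] $\lambda_{\max}(G)\ge1/\kappa$ and $\lambda_{\min}(G)\le-1/\kappa$;
\item[(iii)] $A+\mu B\succeq I/\kappa$ for some $\mu\in[-\kappa,\kappa]$.
\end{enumerate}
A problem with constraint $Q(x)\le0$ belongs to $\Omega_n^{\le}(\kappa)$ if its equivalent form with constraint $Q(x)+x_{n+1}^2=0$ belongs to $\Omega_{n+1}(\kappa)$.
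\end{definition}

Repeated eigenvalues, singular quadrics, indefinite objectives and continua of solutions are all allowed. The conditions exclude only those problems whose solvability is itself unstable.

\begin{lemma}
An instance $\omega$ lies in $\Omega_n(\kappa)$ for some $\kappa$ if and only if every sufficiently close instance is feasible and has a finite infimum.
\end{lemma}

\begin{proof}
Indefiniteness of $G$ and positive definiteness of $A+\mu B$ are open conditions. The first makes $Q$ change sign. The second makes $L+\mu Q$ bounded below.

Conversely, if $G$ is not indefinite, an arbitrarily small perturbation makes it definite, and the problem infeasible. If no $A+\mu B$ is positive definite, Finsler's theorem \cite{Finsler} gives $u\ne0$ with $u'Bu=0$ and $u'Au\le0$. After an arbitrarily small perturbation, $u'Bu=0$, $u'Au<0$ and $v:=Bu\ne0$. For $r$ in a fixed bounded interval, $Q(su+rv)=2s(r\|v\|^2+\text{const})+O(1)$ as $s\to\infty$. Hence there are feasible points $su+rv$ with $r$ bounded and $s\to\infty$, along which $L\to-\infty$.
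\end{proof}

\begin{definition}\label{solver}
An \emph{$\eps$-solver} on a class $\Omega$ is a family of random vectors $X(\omega)$, $\omega\in\Omega$, defined on one probability space. For each $\omega$, almost surely, $X(\omega)$ must be feasible and satisfy $L(X(\omega))\le\underline L_\omega+\eps$. The solver is \emph{$K$-stable} if
\[
\E\|X(\omega)-X(\wt\omega)\|\le K\,d_p(\omega,\wt\omega)\qquad(\omega,\wt\omega\in\Omega).
\]
The infimum of $K$ over all $\eps$-solvers on $\Omega$ is denoted by $K_p(\Omega,\eps)$.
\end{definition}

Thus the same random seed is used for every instance, and the solver sees only the instance on hand. Both the randomness and the use of a first moment are forced.

\begin{example}
Minimise $\|x-te_1\|^2$ subject to $x_1^2=1$, where $e_1$ is the first coordinate vector and $|t|\le1/2$. These instances lie in $\Omega_n(4)$. For $\eps<2$, a solver has $X_1=-1$ at $t=-1/2$ and $X_1=1$ at $t=1/2$, so no deterministic solver is continuous. Now divide the range of $t$ into $N$ equal steps. Across one of them, $X_1$ changes with probability at least $1/N$. The $L^q$ norm of the displacement is then at least $2N^{-1/q}$, which is not $O(1/N)$ for any $q>1$.
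\end{example}

\subsection{Overview of paper}

Sections \ref{S:common} and \ref{S:filter} provide the tools. Proposition \ref{direction} gives a stable approximate extreme eigenvector, with no gap assumption.

Section \ref{S:cone} treats the nearest point problem for a quadratic cone, and Section \ref{S:general} reduces $\mathbb P_\omega$ to it. Section \ref{S:price} supplies a matching lower bound. The outcome is Theorem \ref{main}: for $\kappa\ge4$ and $0<\eps\le1/10$,
\[
\frac{\ell}{160\,\eps}\le K_p(\Omega_n(\kappa),\eps)\le\kappa^C\,\frac{\ell}{\eps},
\]
and likewise for an inequality constraint.

Section \ref{S:many} treats $m$ normalised constraints on the unit ball. Lagrangian duality is no longer exact, and a different argument is needed. If each constraint may be violated by $\eps$, Theorem \ref{many} places the least stability constant between $\ell/(64\eps)$ and $Cm^3\eps^{-9}\ell$. Corollary \ref{exact} restores exact feasibility for regular systems of equations. Section \ref{S:discussion} is a short discussion.

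\section{Common random numbers}\label{S:common}

The first lemma is a form of correlated sampling \cite{KT,Holenstein}.

\begin{lemma}\label{sampling}
Let $(\Xi,\nu)$ be a standard $\sigma$-finite measure space. On one probability space, we can define a random element $\xi_w$ with density $w/\int w$ for every $w\ge0$ with $0<\int w<\infty$, in such a way that
\[
\Pr(\xi_w\ne\xi_{\wt w})\le\frac{\int|w-\wt w|}{\int\max(w,\wt w)}.
\]
Moreover, for measurable maps $x,\wt x$ from $\Xi$ to a Euclidean unit ball,
\begin{equation}\label{couple}
\E\|x(\xi_w)-\wt x(\xi_{\wt w})\|\le
\frac{2\int|w-\wt w|+\int\min(w,\wt w)\|x-\wt x\|}{\int\max(w,\wt w)}.
\end{equation}
\end{lemma}

\begin{proof}
Take a Poisson process of points $(\xi,h,t)\in\Xi\times(0,\infty)^2$, with intensity $d\nu\,dh\,dt$. Among the points with $h<w(\xi)$, choose the one with least $t$, and call its first coordinate $\xi_w$. Its pair $(\xi,h)$ is uniformly distributed under the graph of $w$. Now consider the point chosen for $\max(w,\wt w)$. If it lies under $\min(w,\wt w)$, it is also the point chosen for both $w$ and $\wt w$. Both inequalities follow.
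\end{proof}

We also need a stable choice between the two roots of a quadratic equation.

\begin{lemma}\label{root}
Let $U$ be uniform on $[-1,1]$. For $\alpha\in R$ and $\sigma>0$, put
\[
a(\alpha,\sigma):=\operatorname{sign}(\alpha+\sigma U)\sqrt{\alpha^2+\sigma^2}-\alpha.
\]
Almost surely, $a^2+2\alpha a=\sigma^2$ and $|a|\le3\sigma$. Further,
\[
\E|a(\alpha,\sigma)-a(\wt\alpha,\wt\sigma)|\le6\,\|(\alpha,\sigma)-(\wt\alpha,\wt\sigma)\|.
\]
\end{lemma}

\begin{proof}
The identity is immediate. If the chosen sign is that of $\alpha$, then $|a|\le\sigma$. Otherwise, $|\alpha|\le\sigma$ and $|a|\le(1+\sqrt2)\sigma$.

Write $(\alpha,\sigma)=r(\sin\theta,\cos\theta)$ with $|\theta|<\pi/2$, and let $\delta$ be the distance between the two pairs. Truncated to $[-1,1]$, $\tan\theta$ is $2$-Lipschitz. So the two signs differ with probability at most $|\theta-\wt\theta|$. Hence
\[
\E|a-\wt a|\le|\alpha-\wt\alpha|+|r-\wt r|+2\min(r,\wt r)|\theta-\wt\theta|\le(2+\pi)\delta.\qedhere
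\]
\end{proof}

\section{A stable spectral filter}\label{S:filter}

Matrices in this section are symmetric, of order at most $n+1$.

\begin{definition}\label{filter}
With $\psi(t):=\min\{1,\max\{t,0\}\}$, put
\[
S(H):=\psi(H)^{\ell/2},\qquad M(H):=S(H)/\max\{1,\|S(H)\|_2\}.
\]
\end{definition}

Thus $M(H)$ annihilates the eigenvectors of $H$ with eigenvalue at most $0$. Also $\|M(H)\|_2\le1$, with equality if $\lambda_{\max}(H)\ge1$. The next estimate is of the type known for noncommutative Mazur maps \cite{Ricard}.

\begin{lemma}\label{mazur}
$\|M(H)-M(\wt H)\|_2\le4\ell\,\|H-\wt H\|_p$.
\end{lemma}

\begin{proof}
Put $E:=H-\wt H$. Let $(a_i,u_i)$ and $(b_j,v_j)$ be orthonormal eigensystems of $H$ and $\wt H$. Then
\[
u_i'Ev_j=(a_i-b_j)u_i'v_j,\qquad
u_i'(S-\wt S)v_j=\{\psi(a_i)^{\ell/2}-\psi(b_j)^{\ell/2}\}u_i'v_j.
\]
As $\psi$ is $1$-Lipschitz, the mean value theorem gives
\[
\{u_i'(S-\wt S)v_j\}^2\le\tfrac14\ell^2\{\psi(a_i)^{\ell-2}+\psi(b_j)^{\ell-2}\}(u_i'Ev_j)^2,
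\]
where $0^0=1$. Let $s:=\max\{\|\psi(H)\|_\ell,\|\psi(\wt H)\|_\ell\}$. Summing, and using H\"older's inequality for Schatten norms,
\[
\|S-\wt S\|_2^2\le\tfrac14\ell^2\tr[\{\psi(H)^{\ell-2}+\psi(\wt H)^{\ell-2}\}E^2]
\le\tfrac12\ell^2s^{\ell-2}\|E\|_\ell^2.
\]
The larger of $\|S\|_2$ and $\|\wt S\|_2$ is $s^{\ell/2}$. So, by the triangle inequality,
\[
\|M-\wt M\|_2\le\frac{2\|S-\wt S\|_2}{\max\{1,s^{\ell/2}\}}\le\sqrt2\,\ell\|E\|_\ell\le4\ell\|E\|_p.\qedhere
\]
\end{proof}

\begin{proposition}\label{direction}
Let $\eta>0$. There are random unit vectors $u(G)$, on one probability space, such that $u(G)$ lies in the span of the eigenvectors of $G$ with eigenvalue exceeding $\lambda_{\max}(G)-3\eta$, and
\[
\E\|u(G)-u(\wt G)\|\le26\,\ell\,\|G-\wt G\|_p/\eta.
\]
\end{proposition}

\begin{proof}
By scaling, take $\eta=1$. For each integer $j$, put
\[
h_j:=\max\{0,1-|\lambda_{\max}(G)-2-j|\},
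\]
and let $a_{ji}$ be the $i$th column of $M(G-jI)$. The $h_j$ sum to one, and $h_j>0$ only if $1<\lambda_{\max}(G)-j<3$. Hence the weights $w(j,i):=h_j\|a_{ji}\|^2$ sum to one. Draw $(j,i)$ by Lemma \ref{sampling} and put $u(G):=a_{ji}/\|a_{ji}\|$. This vector lies in the stated span.

Let $\delta:=\|G-\wt G\|_p$. We have $\sum_j|h_j-\wt h_j|\le2\delta$. Lemma \ref{mazur} and the Cauchy--Schwarz inequality give
\[
\sum|w-\wt w|\le2\delta+\sum_jh_j\sum_i(\|a_{ji}\|+\|\wt a_{ji}\|)\|a_{ji}-\wt a_{ji}\|\le2\delta+8\ell\delta.
\]
The unit vectors along nonzero $a$ and $\wt a$ differ by at most $2\|a-\wt a\|/\|a\|$. So the second term in the numerator of (\ref{couple}) is at most
\[
2\sum_jh_j\sum_i\|a_{ji}\|\,\|a_{ji}-\wt a_{ji}\|\le8\ell\delta.
\]
The denominator is at least one, and $4+24\ell\le26\ell$.
\end{proof}

\begin{remark}
It matters that the threshold $j$ is random. A threshold moving continuously with $\lambda_{\max}(G)$ would perturb $G-jI$ by a multiple of $I$, whose Schatten norm grows with $n$ when $p<\infty$.
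\end{remark}

\section{Conical form}\label{S:cone}

\begin{definition}
A problem is in \emph{conical form} if it is to minimise $\|z-c\|^2$ over $z\in R^{n+1}$ subject to $z'Gz=0$. Put $\gamma_+:=\lambda_{\max}(G)$ and $\gamma_-:=-\lambda_{\min}(G)$. For $\kappa\ge4$, $\mathcal C(\kappa)$ is the set of pairs $(c,G)$ with $\|c\|\le1$ and $1/\kappa\le\gamma_\pm\le\kappa$.
\end{definition}

As in \cite[Section 8]{ACG}, the solution is non-unique only when the target has no component in an extreme eigenspace. We therefore adjoin two variables that supply such components. Afterwards, we exchange them for steps in the original space.

\subsection{An augmented problem}

For $0<\eta\le1$, put $\wh G:=\diag(G,\gamma_+,-\gamma_-)$ and $\wh c:=(c',\eta,\eta)'$. For $-1/\gamma_-<\lambda<1/\gamma_+$, the matrix $P:=(I-\lambda\wh G)^{-1}$ is positive definite. Write
\[
\wh y:=P\wh c=(y',\tau_+,\tau_-)',\qquad y=(I-\lambda G)^{-1}c,\qquad\tau_\pm=\frac{\eta}{1\mp\lambda\gamma_\pm}.
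\]
The function $f(\lambda):=\wh y'\wh G\wh y$ has derivative $2\wh y'\wh GP\wh G\wh y>0$. Because of the two new variables, it runs from $-\infty$ to $+\infty$ over this interval. From now on, $\lambda$ is its unique root. Thus
\begin{equation}\label{secular}
y'Gy+\gamma_+\tau_+^2-\gamma_-\tau_-^2=0.
\end{equation}

\begin{lemma}\label{augmented}
We have $\|\wh y\|\le2$. For two members of $\mathcal C(\kappa)$ with $\|G-\wt G\|\le1/(2\kappa)$, the vectors $\wh y$ differ by at most
$(2\|c-\wt c\|+12\kappa\|G-\wt G\|)/\eta$.
\end{lemma}

\begin{proof}
At the root, $\|\wh y\|^2=\wh y'(I-\lambda\wh G)\wh y=\wh y'\wh c$, so that $\|\wh y\|\le\|\wh c\|\le2$.

Along the segment joining the two instances, $\gamma_\pm\ge1/(2\kappa)$, and so $|\lambda|\le2\kappa$. The matrix $\wh G$ is Lipschitz along it and, by the implicit function theorem, so is $\wh y$. Let $\partial$ denote the derivative along the segment, which exists almost everywhere. Then $\|\partial\wh G\|\le\|\partial G\|$. Put
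\[
q:=\partial\wh c+\lambda(\partial\wh G)\wh y,\qquad v:=P^{1/2}\wh G\wh y.
\]
Differentiating $(I-\lambda\wh G)\wh y=\wh c$ and $\wh y'\wh G\wh y=0$ gives
\[
P^{-1/2}\partial\wh y=P^{1/2}q+(\partial\lambda)v,\qquad
v'P^{-1/2}\partial\wh y=-\tfrac12\wh y'(\partial\wh G)\wh y.
\]
These determine the components of $P^{-1/2}\partial\wh y$ orthogonal and parallel to $v$, respectively. Hence
\[
\|\partial\wh y\|\le\|P\|\,\|q\|+2\|P\|^{1/2}\|\partial G\|/\|v\|.
\]
Suppose that $\lambda\ge0$, the other case being symmetric. Then $\|P\|=\tau_+/\eta\le2/\eta$ and $\tau_+\ge\eta$. The coordinate of $v$ belonging to $\tau_+$ is $\|P\|^{1/2}\gamma_+\tau_+$, so that $\|v\|\ge\|P\|^{1/2}\eta/(2\kappa)$. Since $\|q\|\le\|\partial c\|+4\kappa\|\partial G\|$, integration gives the result.
\end{proof}

\subsection{Returning to the cone}

\begin{theorem}\label{cone}
Let $0<\eps\le1$. There is an $\eps$-solver $Z$ on $\mathcal C(\kappa)$ with $\|Z\|\le20$ and
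\[
\E\|Z-\wt Z\|\le\kappa^C\,\frac\ell\eps\,(\|c-\wt c\|+\|G-\wt G\|_p).
\]
\end{theorem}

\begin{proof}
Take $\eta:=\eps/(450\kappa)$. Let $u_\pm:=u(\pm G)$, as in Proposition \ref{direction}, and put $g_\pm:=\pm u_\pm'Gu_\pm$. Then
\[
\gamma_\pm/2\le\gamma_\pm-3\eta\le g_\pm\le\gamma_\pm.
\]
The two vectors lie in the positive and negative spectral subspaces of $G$, so that $u_+'u_-=u_+'Gu_-=0$. Using Lemma \ref{root} with an independent $U$, put
\[
\alpha_\pm:=\pm u_\pm'Gy/g_\pm,\qquad\sigma_\pm:=\tau_\pm\sqrt{\gamma_\pm/g_\pm},\qquad a_\pm:=a(\alpha_\pm,\sigma_\pm),
\]
and define
\begin{equation}\label{Z}
Z:=y+a_+u_++a_-u_-.
\end{equation}
Since $a_\pm^2\le18\tau_\pm^2$ and $\|\wh y\|\le2$, we have $\|Z\|\le20$.

\emph{Feasibility.} By Lemma \ref{root} and (\ref{secular}),
\[
Z'GZ=y'Gy+g_+(a_+^2+2\alpha_+a_+)-g_-(a_-^2+2\alpha_-a_-)=0.
\]

\emph{Accuracy.} For $z$ on the cone,
\[
\|z-c\|^2=\|z-c\|^2-\lambda z'Gz=\text{const}+(z-y)'(I-\lambda G)(z-y).
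\]
As $I-\lambda G$ is positive definite, the constant is at most the minimum value. So the excess loss at $Z$ is at most $\sum_\pm a_\pm^2(1\mp\lambda g_\pm)$. Now $|\lambda|\le\kappa$ gives $1\mp\lambda g_\pm\le\eta/\tau_\pm+3\kappa\eta$. The excess is therefore at most $36(2+12\kappa)\eta\le\eps$.

\emph{Stability.} If $\|G-\wt G\|>1/(2\kappa)$, the bound follows from $\|Z\|\le20$. Otherwise, Lemma \ref{augmented} and Proposition \ref{direction} give the required bound for $y$, $\tau_\pm$ and $u_\pm$. The denominators $g_\pm$ are at least $1/(2\kappa)$. Hence $\alpha_\pm$ and $\sigma_\pm$ are $\kappa^C$-Lipschitz functions of these quantities and of $G$. Apply Lemma \ref{root}, conditionally on $u_\pm$ and $\wt u_\pm$, and then (\ref{Z}).
\end{proof}

\section{Solving $\mathbb P_\omega$}\label{S:general}

Adding a multiple of $Q$ to $L$ makes the objective convex without changing the problem, as is standard \cite{More}. A projective change of coordinates then gives conical form. We choose the multiple at random, so that close instances usually receive the same one.

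\begin{theorem}\label{upper}
For $\kappa\ge4$ and $0<\eps\le1$, each of $\Omega_n(\kappa)$ and $\Omega_n^\le(\kappa)$ has a $(\kappa^C\ell/\eps)$-stable $\eps$-solver.
\end{theorem}

\begin{proof}
The inequality case follows from the equality case in $n+1$ variables, on discarding the last coordinate. So let $\omega,\wt\omega\in\Omega_n(\kappa)$, and put $d:=d_p(\omega,\wt\omega)$.

\emph{Choice of multiple.} Let $\mu$ range over the integer multiples of $\kappa^{-3}$ in $[-\kappa,\kappa]$, with weights
\[
w(\mu):=\max\{0,\lambda_{\min}(A+\mu B)-1/(2\kappa)\}.
\]
By (i) and (iii), one weight is at least $1/(4\kappa)$. Each changes by at most $(1+\kappa)d$ between the two instances. Drawing $\mu$ by Lemma \ref{sampling}, we obtain $A+\mu B\succeq I/(2\kappa)$ and $\Pr(\mu\ne\wt\mu)\le\kappa^Cd$.

\emph{Change of coordinates.} Let $e$ be the last coordinate vector of $R^{n+1}$. Put
\[
\beta:=20\kappa^5,\qquad W:=F+\mu G+\beta ee'.
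\]
Since $\|F+\mu G\|\le2\kappa^2$, the value of this form at $(x',s)'$ is at least
\[
\|x\|^2/(2\kappa)-4\kappa^2\|x\||s|+(\beta-2\kappa^2)s^2\ge(\|x\|^2+s^2)/(4\kappa).
\]
Thus $I/(4\kappa)\preceq W\preceq\kappa^CI$. Define
\[
T:=W^{-1/2},\qquad G^*:=TGT,\qquad c:=Te/\|Te\|.
\]
Then $(c,G^*)\in\mathcal C(\kappa_*)$, where $\kappa_*$ is a fixed power of $\kappa$. When $\mu=\wt\mu$, we have $\|W-\wt W\|_p\le(1+\kappa)d$, and (\ref{sqrt}) gives
\begin{equation}\label{change}
\|T-\wt T\|_p+\|G^*-\wt G^*\|_p+\|c-\wt c\|\le\kappa^Cd.
\end{equation}

If $z'G^*z=0$ and $c'z\ne0$, define $x(z)$ by $Tz=(e'Tz)(x(z)',1)'$. This point is feasible, and every feasible point arises in this way. Moreover, $\|z\|^2=(e'Tz)^2\{L(x(z))+\beta\}$. That is,
\begin{equation}\label{ratio}
L(x(z))+\beta=\frac{\|z\|^2}{\|Te\|^2(c'z)^2}.
\end{equation}
Let $\rho$ be the maximum of $(c'z)^2/\|z\|^2$ over nonzero points of the cone. The conical problem has minimum value $1-\rho$, while $\underline L_\omega+\beta=1/(\rho\|Te\|^2)$.

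We claim that $\rho\ge\rho_0:=(1+\kappa_*)^{-2}$. This is clear if $c'G^*c=0$. Otherwise, take a unit extreme eigenvector $u$ of $G^*$, with $u'c\ge0$, whose eigenvalue $g$ has sign opposite to that of $c'G^*c$. The equation $s^2+2su'c=|c'G^*c/g|$ has a root in $[0,\kappa_*]$. Then $z=c+su$ lies on the cone, with $c'z\ge1$ and $\|z\|\le1+\kappa_*$. This proves the claim.

\emph{The solver.} Apply Theorem \ref{cone} to $(c,G^*)$, with an independent seed and a tolerance $\eps_*\le\rho_0/2$. Its output satisfies $\|Z-c\|^2\le1-\rho+\eps_*$. Hence
\[
c'Z\ge\rho_0/4,\qquad(c'Z)^2/\|Z\|^2\ge\rho-\eps_*.
\]
Put $X:=x(Z)$. By (\ref{ratio}), its excess loss is at most $2\eps_*/(\rho_0\|Te\|)^2$. This is at most $\eps$ for a suitable $\eps_*=\kappa^{-C}\eps$, the same for all instances.

Finally, the bounds on $c'Z$ and $\|Z\|$ show that $\|X\|\le\kappa^C$, and that $X$ is a $\kappa^C$-Lipschitz function of $(T,Z)$. The event $\mu\ne\wt\mu$ therefore contributes at most $\kappa^Cd$ to $\E\|X-\wt X\|$. By (\ref{change}) and Theorem \ref{cone}, its complement contributes at most $\kappa^C\ell d/\eps$.
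\end{proof}

\begin{remark}
Given $\mu$, the solver draws from a list of at most $16(n+1)^2$ feasible points. The points and their probabilities are explicit, once spectral decompositions and the root of the increasing function $f$ are available.
\end{remark}

\section{The price of stability}\label{S:price}

We now show that the order $\ell/\eps$ cannot be improved, even for the distance from the centre of a nearly spherical ellipsoid to its surface.

Let $r:=\lfloor\min\{p,\log_2n\}\rfloor$, so that $r\ge\max\{1,\ell/4\}$. Label $2^r$ of the coordinates of $R^n$ by the sign vectors $s\in\{\pm1\}^r$. Let $D_j$ be diagonal, with entry $s_j$ at coordinate $s$ and zero at unlabelled coordinates. For $\sigma\in\{\pm1\}^r$, put
\[
D(\sigma):=r^{-1}\textstyle\sum_j\sigma_jD_j.
\]
Its norm and its largest eigenvalue are both one. If $\sigma^j$ denotes $\sigma$ with its $j$th sign reversed, then
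\begin{equation}\label{flip}
\|D(\sigma)-D(\sigma^j)\|_p=(2/r)2^{r/p}\le16/\ell.
\end{equation}

\begin{lemma}\label{cube}
Let $V(\sigma)$ be random vectors in the unit ball with $\E V(\sigma)'D(\sigma)V(\sigma)\ge1/2$ for every $\sigma$. Then $\E\|V(\sigma)-V(\sigma^j)\|\ge1/2$ for some $\sigma$ and $j$.
\end{lemma}

\begin{proof}
Put $m_j(\sigma):=\E V(\sigma)'D_jV(\sigma)$. Averaged over $\sigma$ and $j$, $\sigma_jm_j(\sigma)$ is at least $1/2$. So the average of $\sigma_j\{m_j(\sigma)-m_j(\sigma^j)\}$ is at least $1$. It remains to note that $v\mapsto v'D_jv$ is $2$-Lipschitz on the unit ball.
\end{proof}

\begin{theorem}\label{main}
Let $n\ge2$, $2\le p\le\infty$, $\kappa\ge4$ and $0<\eps\le1/10$. For $\Omega=\Omega_n(\kappa)$ and for $\Omega=\Omega_n^\le(\kappa)$,
\[
\frac{\min\{p,2+\log n\}}{160\,\eps}\le K_p(\Omega,\eps)\le\kappa^C\,\frac{\min\{p,2+\log n\}}{\eps}.
\]
The lower bound holds even if only the expected excess loss is required to be at most $\eps$.
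\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{upper}. For the lower bound, put $h:=4\eps$. Consider minimising $\|x\|^2$ subject to $Q(x)=0$, or to $Q(x)\le0$, where
\[
Q(x):=1-x'\{I+hD(\sigma)\}x.
\]
Taking $\mu=1/2$ in (iii) shows that these problems lie in $\Omega_n(4)$ and $\Omega_n^\le(4)$, respectively. Their minimum value is $1/(1+h)$.

Let $X$ be feasible, and put $V:=X/\|X\|$ and $t:=V'D(\sigma)V$. Then $\|X\|^2\ge1/(1+ht)$, so the excess loss is at least
\[
h(1-t)/(1+h)^2\ge2\eps(1-t).
\]
An expected excess of at most $\eps$ thus gives $\E t\ge1/2$, and Lemma \ref{cube} applies. Since $\|X\|\ge4/5$, we have $\|X-\wt X\|\ge(4/5)\|V-\wt V\|$. So there are two instances with $\E\|X-\wt X\|\ge2/5$ whose distance, by (\ref{flip}), is at most $64\eps/\ell$.
\end{proof}

\begin{remark}
The functions $v'D_jv$ are even. The lower bound therefore persists if $x$ and $-x$ are regarded as the same solution.
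\end{remark}

\section{Several constraints}\label{S:many}

\begin{definition}
For $m\ge1$, let $\Omega_{n,m}$ be the set of feasible problems
\[
\text{minimise }Q_0(x)\quad\text{subject to}\quad Q_1(x)\le0,\ \ldots,\ Q_m(x)\le0,\quad\|x\|\le1,
\]
in which the matrix $G_i$ of each $Q_i$ has $\|G_i\|\le1$. Put $d_p:=\max_i\|G_i-\wt G_i\|_p$. A \emph{relaxed $\eps$-solver} returns, almost surely, a point $X$ of the unit ball with $Q_0(X)\le\underline L_\omega+\eps$ and $Q_i(X)\le\eps$ for $1\le i\le m$. Stability is defined as before.
\end{definition}

An equation counts as two inequalities. No constraint qualification is imposed. Adjoin $Q_{m+1}(x):=\|x\|^2$, and write
\[
Q_i(x)=x'B_ix+2b_i'x+Q_i(0),\qquad\mathbf Q:=(Q_0,\ldots,Q_{m+1})'.
\]
Then $\|B_i\|\le1$ and $\|b_i\|\le1$. On the unit ball, each $Q_i$ is $4$-Lipschitz and $|Q_i|\le2$.

\subsection{Imitating an arbitrary point}

A random point has very little chance of being close to a given $x$ when $n$ is large. However, it need only reproduce the vector $\mathbf Q(x)$. We show that one stable random point does this for every $x$, with a probability that does not depend on $n$.

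\begin{proposition}\label{imitate}
Let $1/\eta\ge3$ be an integer. There are random vectors $Y(\omega)$ in the unit ball, on one probability space, such that:
\begin{enumerate}
\item[(a)] for every $\omega\in\Omega_{n,m}$ and every $x$ with $\|x\|\le1$,
\[
\Pr\{\max_i|Q_i(Y)-Q_i(x)|\le C\eta\}\ge\exp(-Cm^2\eta^{-4});
\]
\item[(b)] for every $r\ge2$, $(\E\|Y-\wt Y\|^r)^{1/r}\le C\sqrt r\,\ell\,\eta^{-2}d_p(\omega,\wt\omega)$.
\end{enumerate}
\end{proposition}

The construction has two stages. Stochastic gradient steps deal with those combinations of the $Q_i$ that have few directions of negative curvature. Gaussian rounding (compare \cite{Barvinok14}) then supplies what remains of $\mathbf Q(x)$.

\begin{proof}
\emph{Construction.} Put $T:=\eta^{-2}$ and $k:=m\eta^{-2}$. In the $1$-norm on $R^{m+2}$, let $\Lambda_0$ be an $\eta$-net of the unit ball, contained in that ball, with at most $(3/\eta)^{m+2}$ members. With $e$ now the last coordinate vector of $R^{m+2}$, put
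\[
\Lambda:=\{0\}\cup\{\mu+j\eta e:\mu\in\Lambda_0,\ j=0,1,\ldots,1/\eta\}.
\]
Then $\log|\Lambda|\le Cm/\eta$. For $\lambda\in\Lambda$, let $Q_\lambda$, $B_\lambda$ and $b_\lambda$ be the combinations of the $Q_i$, $B_i$ and $b_i$ with coefficients $\lambda_i$. Thus $\|B_\lambda\|\le2$ and $\|b_\lambda\|\le2$. Define
\[
P_\lambda:=\tfrac12\{(B_\lambda^2+\eta^2I)^{1/2}+B_\lambda\},\qquad N_\lambda:=P_\lambda-B_\lambda,\qquad M_\lambda:=M(-B_\lambda/\eta).
\]
The eigenvalues of $P_\lambda$ and $N_\lambda$ lie in $[0,3]$.

The seed consists of the following independent variables:
\begin{itemize}
\item $\lambda_1,\ldots,\lambda_T$ and $\mu_1,\ldots,\mu_k$, uniform on $\Lambda$;
\item $g_1,\ldots,g_T$ and $\zeta_1,\ldots,\zeta_k$, standard normal in $R^n$;
\item $\tau$, uniform on $\{0,\ldots,T\}$.
\end{itemize}
Let $\pi$ denote nearest point projection onto the unit ball. Put $y_0:=0$ and
\begin{align}
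y_t&:=\pi\{y_{t-1}-\eta(P_{\lambda_t}y_{t-1}+b_{\lambda_t}-M_{\lambda_t}g_t)\}\qquad(1\le t\le T),\label{step}\\
Y&:=\pi(y_\tau+z),\qquad z:=k^{-1/2}\textstyle\sum_{j=1}^kM_{\mu_j}\zeta_j.\nonumber
\end{align}

\emph{Proof of (b).} Write $d:=d_p(\omega,\wt\omega)$. By (\ref{sqrt}) and Lemma \ref{mazur},
\[
\|P_\lambda-\wt P_\lambda\|\le Cd/\eta,\qquad\|b_\lambda-\wt b_\lambda\|\le2d,\qquad\|M_\lambda-\wt M_\lambda\|_2\le8\ell d/\eta.
\]
Neither $\pi$ nor $I-\eta P_\lambda$ increases distances. So step $t$ increases $\|y_t-\wt y_t\|$ by at most
$Cd+\eta\|(M_{\lambda_t}-\wt M_{\lambda_t})g_t\|$.
For any matrix $D$ and standard normal $g$, $(\E\|Dg\|^r)^{1/r}\le\sqrt r\|D\|_2$. Apply this to each of the $T$ steps, and to $z-\wt z$, conditionally on the chosen members of $\Lambda$. Summing gives (b).

\emph{Proof of (a).} Fix $\omega$ and $x$. We construct a second, \emph{guided}, law for the seed, under which the event in (a) is likely. We then bound its relative entropy.

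Call $\lambda\in\Lambda$ \emph{thin} if $\|S(-B_\lambda/\eta)\|_2^2\le k$, and \emph{thick} otherwise. Call a point $y$ of the unit ball \emph{good} if
\begin{equation}\label{good}
Q_\lambda(y)\le Q_\lambda(x)+80\eta\quad\text{for every thin }\lambda.
\end{equation}

\emph{Step 1: reaching a good point.} Suppose that $y=y_{t-1}$ violates (\ref{good}) for a thin $\lambda$. The function
\[
\phi(u):=Q_\lambda(u)+(u-x)'N_\lambda(u-x)
\]
is convex, having Hessian $2P_\lambda$. It majorises $Q_\lambda$ and agrees with it at $x$. Its gradient at $y$ is $2v$, where $v:=P_\lambda y+b_\lambda-N_\lambda x$. Hence
\[
2v'(y-x)\ge\phi(y)-\phi(x)>80\eta.
\]
Let $\Pi$ be the spectral projector of $B_\lambda$ for $(-\infty,-\eta]$. On the orthogonal complement of its range, $N_\lambda$ has norm at most $2\eta$. On its range, by thinness, $M_\lambda$ is multiplication by a scalar of size at least $k^{-1/2}$. So $\Pi N_\lambda x=M_\lambda h$ for some $h$ with $\|h\|^2\le9k$.

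Choose $\lambda_t=\lambda$, and let $g_t$ be normal with mean $h$ and covariance $I$. The direction in (\ref{step}) then has mean $\bar v:=P_\lambda y+b_\lambda-\Pi N_\lambda x$ and total variance at most one. Here $\|\bar v\|\le8$ and $\|\bar v-v\|\le2\eta$, so that $2\bar v'(y-x)\ge72\eta$. Conditionally on the past, therefore,
\[
\E\|y_t-x\|^2\le\|y-x\|^2-72\eta^2+65\eta^2.
\]
The guided law makes this choice at every step up to the first index $t_*$ at which $y_{t_*}$ is good, with $t_*=\infty$ if there is none. It leaves later steps unchanged, and sets $\tau:=\min\{t_*,T\}$. Since $\|y_0-x\|\le1$, summing the last inequality gives $7\eta^2\E\tau\le1$. So $y_\tau$ is good with probability at least $6/7$.

\emph{Step 2: the remainder.} Let $y$ be good, and put $w:=\mathbf Q(x)-\mathbf Q(y)$. Let $a_\lambda\in R^{m+2}$ have entries $\tr(B_iM_\lambda^2)$, so that $a_0=0$. For thick $\lambda$, Definition \ref{filter} gives
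\begin{equation}\label{thick}
\tr M_\lambda^2=1,\qquad\|M_\lambda^2\|\le1/k,\qquad\tr(B_\lambda M_\lambda^2)\le0.
\end{equation}
Let $\mathcal A$ consist of $0$ and the $a_\lambda$ with $\lambda$ thick. We claim that $w$ is within $86\eta$, in the maximum norm, of the convex hull of $\mathcal A$.

By duality, this distance is the maximum of $\min_{a\in\mathcal A}\mu'(a-w)$ over $\mu$ of $1$-norm at most one. The entries of $a-w$ are at most $5$ in size. So it suffices to find, for each $\mu\in\Lambda_0$, an $a\in\mathcal A$ with $\mu'(a-w)\le81\eta$.

Let $j\ge0$ be least such that $\mu+j\eta e$ is thin. It exists, because $B_\mu+I\succeq0$. By (\ref{good}), $(\mu+j\eta e)'w\ge-80\eta$. As $e'w=\|x\|^2-\|y\|^2\le1$, we obtain $\mu'w\ge-(j+80)\eta$. If $j=0$, take $a=0$. Otherwise $\lambda:=\mu+(j-1)\eta e$ is thick, and (\ref{thick}) gives $\mu'a_\lambda\le-(j-1)\eta$. This proves the claim.

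\emph{Step 3: supplying the remainder.} Members of $\mathcal A$ have squared Euclidean norm at most $m+2\le3m$. Any point of their convex hull is the mean of a random member. Averaging $k$ independent copies (Maurey's argument \cite{Pisier}) shows that it is within $\sqrt{3m/k}\le2\eta$ of some average of $k$ members. So we can choose $\mu_1,\ldots,\mu_k$, each thick or zero, such that $\Sigma:=k^{-1}\sum_jM_{\mu_j}^2$ satisfies
\[
|Q_i(y)+\tr(B_i\Sigma)-Q_i(x)|\le88\eta\quad\text{for all }i.
\]
The guided law makes this choice when $y=y_\tau$ is good. It leaves the $\zeta_j$ unchanged.

Then $z$ is normal with mean zero and covariance $\Sigma$, where $\tr\Sigma\le1$ and $\|\Sigma\|\le1/k$. Thus $Q_i(y+z)$ has mean $Q_i(y)+\tr(B_i\Sigma)$ and variance
\[
2\tr\{(B_i\Sigma)^2\}+4(B_iy+b_i)'\Sigma(B_iy+b_i)\le18/k.
\]
By Chebyshev's inequality, all $m+2$ values are within $20\eta$ of their means with probability at least $1-54/400>6/7$. In that event, the case $i=m+1$ gives $\|y+z\|^2\le1+108\eta$, so that $\pi$ moves $y+z$ by at most $54\eta$. Hence $\max_i|Q_i(Y)-Q_i(x)|\le C\eta$, with guided probability at least $5/7$.

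\emph{Step 4: change of law.} Reveal the pairs $(\lambda_t,g_t)$ in order, then $\tau$, then the $\mu_j$ and $\zeta_j$. By the chain rule, the relative entropy of the guided law with respect to the original is at most
\[
T(\log|\Lambda|+9k/2)+\log(T+1)+k\log|\Lambda|\le Cm^2\eta^{-4}.
\]
If an event has guided probability $\wh q$ and original probability $q$, this relative entropy is at least $\wh q\log(1/q)-\log2$. Taking $\wh q\ge5/7$ proves (a).
\end{proof}

\subsection{Selecting a successful point}

It remains to favour those seeds for which $Y$ is nearly optimal. The weighting below is in the spirit of \cite{MT}. By Proposition \ref{imitate}, its exponent need not grow with $n$.

\begin{theorem}\label{many}
Let $n\ge2$, $m\ge1$, $2\le p\le\infty$ and $0<\eps\le1/10$. There is a $K$-stable relaxed $\eps$-solver on $\Omega_{n,m}$ with
\[
K\le C\,m^3\eps^{-9}\min\{p,2+\log n\}.
\]
Every $K$-stable relaxed $\eps$-solver on $\Omega_{n,m}$ has $K\ge\min\{p,2+\log n\}/(64\eps)$.
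\end{theorem}

\begin{proof}
Put $V(x):=\max\{0,Q_1(x),\ldots,Q_m(x)\}$ and
\[
v_\omega:=\min_{\|x\|\le1}\{Q_0(x)+16V(x)/\eps\}.
\]
Then $v_\omega\le\underline L_\omega\le2$, and $v_\omega$ is $(C/\eps)$-Lipschitz in $\omega$. A point $x$ attaining this minimum has $Q_0(x)\le v_\omega$ and $V(x)\le\eps/4$.

Take $Y$ from Proposition \ref{imitate}, with $\eta$ of order $\eps$ and small enough that the error in (a) is at most $\eps/4$. Define the \emph{score}
\[
s:=\max\bigl\{0,\ 1-\eps^{-1}\max\{V(Y),\,Q_0(Y)-v_\omega\}\bigr\}\in[0,1].
\]
Applying (a) to $x$ gives $\Pr(s\ge1/2)\ge\exp(-r)$, where $r:=Cm^2\eps^{-4}\ge2$ is the same for all instances. Write $[\,\cdot\,]_r$ for the $L^r$ norm over the seed. Then $[s]_r\ge1/(2\mathrm e)$.

Use Lemma \ref{sampling} to draw a seed with weight $s^r$, and let $X$ be the value of $Y$ at that seed. Almost surely its score is positive, so that $X$ is a relaxed $\eps$-solver.

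Put $\bar s:=\max(s,\wt s)$ and $d:=d_p(\omega,\wt\omega)$. We have
\[
|s^r-\wt s^{\,r}|\le r\bar s^{\,r-1}|s-\wt s|,\qquad\min(s^r,\wt s^{\,r})\le\bar s^{\,r-1},
\]
and $|s-\wt s|\le C\eps^{-1}(d/\eps+\|Y-\wt Y\|)$. By (\ref{couple}), H\"older's inequality and Proposition \ref{imitate}(b),
\[
\E\|X-\wt X\|\le\frac{2r[s-\wt s]_r+[Y-\wt Y]_r}{[\bar s]_r}\le Cr^{3/2}\ell\eps^{-3}d.
\]
This is the upper bound.

For the lower bound, take $Q_0(x)=-2\eps\,x'D(\sigma)x$ and $Q_1=\cdots=Q_m=0$. Any relaxed $\eps$-solver has $X'D(\sigma)X\ge1/2$. By Lemma \ref{cube} and (\ref{flip}), two instances at distance at most $32\eps/\ell$ have $\E\|X-\wt X\|\ge1/2$.
\end{proof}

\begin{corollary}\label{exact}
Let $\kappa\ge4$ and $0<\eps\le1/10$. Consider the problems of minimising $Q_0$ on $R^n$ subject to $Q_1=\cdots=Q_m=0$, where each $\|G_i\|\le1$ and:
\begin{enumerate}
\item[(i)] some global minimiser lies in the unit ball;
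\item[(ii)] the $m\times n$ constraint Jacobian $J$ satisfies $JJ'\succeq I/\kappa^2$ at every point of the unit ball where $\max_{1\le i\le m}|Q_i|\le1/\kappa$.
\end{enumerate}
This class has an exactly feasible $\eps$-solver that is $(m\kappa/\eps)^C\ell$-stable.
\end{corollary}

\begin{proof}
Apply Theorem \ref{many} to the $2m$ inequalities $\pm Q_i\le0$, with tolerance $\eps_*:=\eps/(16\kappa^2m)$. At its output $x$, put $J^-:=J'(JJ')^{-1}$, so that $\|J^-\|\le\kappa$. The map
\[
h\mapsto-J^-\bigl(Q_i(x)+h'B_ih\bigr)_{i=1}^m
\]
sends the ball of radius $2\kappa\sqrt m\,\eps_*$ into itself, with Lipschitz constant at most $4\kappa^2m\eps_*\le1/2$. Its fixed point $h$ makes $x+h$ exactly feasible, with excess loss at most $\eps_*+6\|h\|\le\eps$. The map, and hence its fixed point, is $(m\kappa)^C$-Lipschitz in $(x,\omega)$.
\end{proof}

\section{Discussion}\label{S:discussion}

The instability identified in \cite{ACG} belongs to exact solutions and to deterministic choices. For one constraint and bounded conditioning, a weighted list of near-minimisers removes it, and Theorem \ref{main} gives the best possible order of the resulting bound. Perturbations much smaller than $\eps/\ell$ then have little effect on average. No solver can achieve this for all perturbations of size $64\eps/\ell$. In particular, along any fixed sequence of such instances, the expected total movement of our solution is at most $\kappa^C\ell/\eps$ times that of the data, however often the form of the exact solution changes.

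Two questions remain open.

\begin{enumerate}
\item What is the true dependence on $\eps$ and $m$ for several constraints? Theorem \ref{many} is sharp in $n$ and $p$ only, and its exponents $3$ and $9$ have not been optimised. We do not know whether a bound $C_m\ell/\eps$ holds for every fixed $m$.
\item Can the bound of Theorem \ref{main} be attained using few matrix-vector products? Our solver uses full spectral decompositions and exact arithmetic. That of Theorem \ref{many} also uses the value $v_\omega$ and samples a rare event, so we make no claim for its efficiency.
\end{enumerate}

\end{document}
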